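# On Reducing Arbitrary Training Sets for QNNs: Tight Bounds on the Number of Samples That Preserve the Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a perfectly trained Quantum Neural Network (QNN), linear independence and non-orthogonality indicate which training samples are redundant. These criteria do not apply when the QNN cannot reach zero loss, because the comparison between imperfect hypotheses then depends on all samples. We therefore ask how small a reweighted subset of a training set can be if it must preserve the fidelity loss of every hypothesis up to a factor $1\pm\varepsilon$. For pure, possibly entangled samples, dimension $d\ge4$, and $0<\varepsilon\le1/4$, we (i) prove that the worst-case size is
$$\Theta\big(\min\{d/\varepsilon^2,\ d^2/\varepsilon,\ d^4\}\big).$$
At constant accuracy, this improves by a factor $d$ on general matrix sparsification. We further (ii) show that $O((d/r)\log(d)/\varepsilon^2)$ samples suffice if every input has $r$ equal Schmidt coefficients and the reduced inputs average to the maximally mixed state. Lastly, we (iii) prove that $O(d\log^2(d)/\varepsilon^2)$ samples suffice for arbitrary mixed inputs, with unitary targets and hypotheses and the squared Hilbert–Schmidt loss.

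## 1 Introduction

A Quantum Neural Network (QNN) learns a unitary operator on a $d$-dimensional space from pairs of input and output states. The Quantum No-Free-Lunch (QNFL) theorem bounds its risk in terms of the number of samples and their entanglement with a reference system [2, 3]. Mandl et al. [1] extended the theorem to samples of average Schmidt rank $\bar r$. They showed that $d/\bar r$ samples determine the target if the samples are linearly independent in the input space and resist orthogonal partitioning. They also showed that linearly dependent samples can fail to lower the risk at all.

These results suggest discarding most of a large training set. However, they assume that training ends at zero loss. If the ansatz cannot express the target, or if some outputs are wrong, the optimizer compares hypotheses of positive loss, and dependent samples affect this comparison. A reduced training set that is safe for every ansatz should therefore reproduce the entire loss function. Such a weighted subset is called a *coreset*.

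The loss is a sum of quadratic forms in the $d^2$ entries of the hypothesis. General matrix sparsification [4] thus gives coresets of size $O(d^2/\varepsilon^2)$, and Carathéodory's theorem gives exact ones of size $d^4$. These are the best earlier bounds we know of. They leave a gap of a factor $d$ to the perfect-training count.

**Contributions:** We (i) close this gap and determine the dependence on the accuracy. Let
$$N(d,\varepsilon):=\min\{d/\varepsilon^2,\ d^2/\varepsilon,\ d^4\},$$
whose regimes meet at $\varepsilon=1/d$ and $\varepsilon=1/d^2$. For $d\ge4$ and $0<\varepsilon\le1/4$, every set of pure samples has a coreset of size $O(N(d,\varepsilon))$, and explicit sets require $\Omega(N(d,\varepsilon))$. We then (ii) give a condition under which entanglement reduces the size by the Schmidt rank, up to a logarithm. Examples show that neither the condition nor the logarithm can be dropped. Finally, we (iii) obtain coresets of nearly linear size for mixed inputs, with unitary targets and hypotheses and the squared Hilbert–Schmidt loss.

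Section 2 introduces the setting. Section 3 proves the upper bound. Section 4 treats the lower bound, the degree of entanglement, and mixed inputs. Section 5 discusses related work, and Section 6 concludes.

## 2 Background, Fundamentals, and Problem Statement

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt, and trace norms. A *form* is a Hermitian quadratic form, and inequalities between forms hold pointwise.

### 2.1 Training with Entangled Samples

A training set $S$ consists of $t$ pairs $(|\psi_j\rangle,|\phi_j\rangle)$ of unit vectors in $\mathcal H_X\otimes\mathcal H_R$. Here $\dim\mathcal H_X=d$, and the reference system has any finite dimension. The reduced input $\rho_j=\mathrm{Tr}_R|\psi_j\rangle\langle\psi_j|$ has rank equal to the Schmidt rank of $|\psi_j\rangle$.

We call $S$ *realizable* if $|\phi_j\rangle=(U\otimes I)|\psi_j\rangle$ for a target unitary $U$. Our upper bounds for pure samples do not need this property. The loss of a hypothesis unitary $V$ is
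$$L(V)=\frac1t\sum_{j=1}^t\ell_j(V),\qquad \ell_j(V)=1-|\langle\phi_j|V\otimes I|\psi_j\rangle|^2.$$

> **Definition 1 (Coreset).** Let $0<\varepsilon<1$. A vector $w\in\mathbb R_{\ge0}^t$ is an *$\varepsilon$-coreset* of $S$ iff every unitary $V$ satisfies
> $$(1-\varepsilon)L(V)\le\sum_jw_j\ell_j(V)\le(1+\varepsilon)L(V).$$
> Its *size* is the number of nonzero weights.

A coreset has the same perfectly trained hypotheses as $S$. Moreover, minimizing its loss over any ansatz minimizes $L$ over that ansatz up to a factor $(1+\varepsilon)/(1-\varepsilon)$.

### 2.2 The Loss as a Quadratic Form

For arbitrary $V\in\mathbb C^{d\times d}$, define
$$A_j(V)=\mathrm{Tr}[V\rho_jV^\dagger],\qquad B_j(V)=|\langle\phi_j|V\otimes I|\psi_j\rangle|^2,\qquad Q_j=A_j-B_j.$$
The Cauchy–Schwarz inequality gives $Q_j\ge0$, and $Q_j(V)=\ell_j(V)$ for unitary $V$. It therefore suffices to find sparse weights with
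$$\Big|\sum_j\big(w_j-\tfrac1t\big)Q_j\Big|\le\frac\varepsilon t\sum_jQ_j.\tag{1}$$

Condition (1) also covers noisy hypotheses, since a channel with Kraus operators $K_a$ has infidelity $\sum_aQ_j(K_a)$ on sample $j$. For realizable sets, the substitution $V\mapsto UV$ shows that (1) does not depend on $U$. The samples can then be selected before any output is known.

### 2.3 Importance Sampling

The following standard tool goes back to graph sparsification [9].

**Lemma 1 (Sampling).** *Let $Q_1,\dots,Q_t$ be nonnegative forms on $\mathbb C^{d\times d}$. Suppose that $Q_j\le\lambda_j\sum_kQ_k$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le\Lambda$. For $0<\varepsilon<1$, some $w$ of size at most $\lceil3\Lambda\ln(4d^2)/\varepsilon^2\rceil$ satisfies (1).*

*Proof.* We use the matrix Chernoff bound [10]: if independent positive semidefinite $n\times n$ matrices have norm at most $b$ and their sum has mean $I$, then the sum is within $\varepsilon$ of $I$ except with probability $2n\exp(-\varepsilon^2/(3b))$.

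Assume $\sum_j\lambda_j=\Lambda>0$. Factor out the common kernel of the forms and take $\frac1t\sum_jQ_j$ as the inner product. Draw $m$ independent indices with probabilities $\lambda_j/\Lambda$, and add $\Lambda/(mt\lambda_j)$ to $w_j$ whenever $j$ is drawn. Then $b=\Lambda/m$ and $n\le d^2$. For the stated size, the failure probability is at most $1/2$. ∎

### 2.4 Problem Statement

A set that is linearly independent in $\mathcal H_X$, in the sense of [1], has at most $d$ samples. Our first research question asks whether a comparable number suffices without perfect training: *"RQ1: How many samples of an arbitrary training set must be kept to preserve its loss?"*

The QNFL theorem also ties the sample count to entanglement. This leads to *"RQ2: How does that number change for highly entangled or mixed inputs?"*

## 3 Proving the Upper Bound for Arbitrary Entangled Samples

We repeatedly remove a quarter of the samples. Section 3.1 shows that the forms $B_j$ cause strong cancellation in only $O(d)$ directions. Section 3.2 gives a rounding lemma. Sections 3.3 and 3.4 derive two removal steps from it, and Section 3.5 iterates them.

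### 3.1 Decomposition of the Hypothesis Space

Suppose that $m$ samples with weights $w_j>0$ remain. Put
$$A=\sum_jw_jA_j,\qquad Q=\sum_jw_jQ_j,\qquad\sigma=\sum_jw_j\rho_j.$$
The range of $\sigma$ is the known subspace of [1]. On it, define
$$\hat\rho_j=w_j\sigma^{-1/2}\rho_j\sigma^{-1/2},\qquad\tau_j=\|\hat\rho_j\|,\qquad\kappa=\sum_j\tau_j.$$
Since $\sum_j\hat\rho_j=I$, we have $\kappa\le d$. The identity $w_jA_j(V)=\mathrm{Tr}[V\sigma^{1/2}\hat\rho_j\sigma^{1/2}V^\dagger]$ gives, for all $x\in\mathbb R^m$,
$$\Big|\sum_jx_jw_jA_j\Big|\le\Big\|\sum_jx_j\hat\rho_j\Big\|\,A.\tag{2}$$

All forms depend only on the restriction of $V$ to the known subspace. Let $\mathcal K$ be the space of these restrictions. It has dimension at most $d^2$, and $A$ defines an inner product on it. Let $\hat B_j$ be the operator representing $w_jB_j$ in this inner product, and let $\hat B=\sum_j\hat B_j$. Then $I-\hat B\succeq0$ represents $Q$.

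Decompose $\mathcal K=\mathcal K_0\oplus E\oplus F$ according to whether the eigenvalue of $\hat B$ equals $1$, lies in $(1/2,1)$, or is at most $1/2$. The space $\mathcal K_0$ lies in the kernel of every $Q_j$. On $E\oplus F$, the form $Q$ defines a second inner product, in which $E$ and $F$ remain orthogonal. Let $\hat Q_j$ represent $w_jQ_j$ in this inner product, so that $\sum_j\hat Q_j=I$. Let $P_E$ and $P_F$ be the projectors onto $E$ and $F$.

**Lemma 2.** *We have $\mathrm{Tr}\,\hat B\le\kappa$ and $\dim E\le2\kappa$. Moreover, $A\le2Q$ on $F$, and $\|P_F\hat Q_jP_F\|\le2\tau_j$.*

*Proof.* By (2), $w_jB_j\le w_jA_j\le\tau_jA$. Since $\hat B_j$ has rank at most one, $\mathrm{Tr}\,\hat B_j\le\tau_j$. This proves the first two claims. On $F$ we have $I-\hat B\succeq I/2$, so $A\le2Q$ and $w_jQ_j\le\tau_jA\le2\tau_jQ$. ∎

### 3.2 Rounding the Weights

We will replace $w_j$ by $(1+x_j)w_j$ for some $x\in[-1,1]^m$. A coordinate is called *fractional* if $|x_j|<1$.

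**Lemma 3 (Partial coloring).** *Let $M_1,\dots,M_m$ be nonzero positive semidefinite operators on a finite-dimensional space. Let $Z_0,D\succ0$, let $0<\delta\le1/2$, and let $\mathcal X\subseteq\mathbb R^m$ be a subspace of codimension at most $c$. Define*
$$Z_\pm(x)=Z_0+\delta\sum_jx_j^2M_j\pm\sum_jx_jM_j,\qquad G_\pm=Z_\pm(x)^{-1}.$$
*There is an $x\in\mathcal X\cap[-1,1]^m$ such that:*

*(a) $Z_\pm(x)\succ0$, and hence $\pm\sum_jx_jM_j\preceq Z_0+\delta\sum_jM_j$;*

*(b) $\mathrm{Tr}[D(G_++G_-)]\le2\,\mathrm{Tr}[DZ_0^{-1}]$;*

*(c) the number of fractional coordinates is at most*
$$c+\frac4\delta\sum_j\sum_\pm\big\|M_j^{1/2}G_\pm M_j^{1/2}\big\|.$$

*(See Appendix A for the proof.)*

It is essential that (c) contains operator norms. Replacing all of them by traces would give only $O(d^2/\varepsilon^2)$.

### 3.3 Removing Samples at Moderate Accuracy

**Lemma 4.** *If $m\ge4096d$, some $x\in[-1,1]^m$ with at most $m/2$ fractional coordinates satisfies*
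$$\Big|\sum_jx_jw_jQ_j\Big|\le544\sqrt{d/m}\;Q.$$

*Proof.* Apply Lemma 3 with $\mathcal X=\mathbb R^m$, $\delta=32\sqrt{d/m}$, and
$$M_j=\hat\rho_j\oplus\hat B_j\oplus\hat Q_j,\qquad Z_0=\delta\,(I\oplus I\oplus16I),\qquad D=(I\oplus\hat B\oplus P_E)+\eta I.$$
By Lemma 2, we can choose $\eta>0$ so small that $\mathrm{Tr}[DZ_0^{-1}]\le3d/\delta$. Since $\sum_jM_j\preceq I$, part (a) yields
$$\Big\|\sum_jx_j\hat\rho_j\Big\|\le2\delta,\qquad\Big\|\sum_jx_j\hat B_j\Big\|\le2\delta,\qquad\Big\|\sum_jx_j\hat Q_j\Big\|\le17\delta.\tag{3}$$
The third inequality is the claimed error bound. It remains to count the fractional coordinates.

By (2) and the first two inequalities in (3), the error on $F$ is smaller:
$$\Big|\sum_jx_jw_jQ_j\Big|\le4\delta A\le8\delta Q\qquad\text{on }F.$$
Fix a sign. Write $G_\pm=G_1\oplus G_2\oplus G_3$ and $Z=G_3^{-1}$. The preceding estimate gives $Z_{FF}\succeq8\delta I$, and (3) gives $\|Z\|\le34\delta$. Block inversion with respect to $E\oplus F$ shows
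$$G_3=(0\oplus Z_{FF}^{-1})+T\,(G_3)_{EE}\,T^\dagger,\qquad T=\begin{pmatrix}I\\-Z_{FF}^{-1}Z_{FE}\end{pmatrix},$$
where $\|T\|^2\le1+(34/8)^2<20$.

We bound the contribution of the first summand by Lemma 2 and that of the second by its trace:
$$\sum_j\big\|\hat Q_j^{1/2}G_3\hat Q_j^{1/2}\big\|\le\sum_j\frac{2\tau_j}{8\delta}+\mathrm{Tr}[T(G_3)_{EE}T^\dagger]\le\frac d{4\delta}+20\,\mathrm{Tr}[P_EG_3].$$
The other two blocks contribute at most $\mathrm{Tr}\,G_1+\mathrm{Tr}[\hat BG_2]$. Summing over both signs and using (b) gives
$$\sum_j\sum_\pm\big\|M_j^{1/2}G_\pm M_j^{1/2}\big\|\le\frac d{2\delta}+20\cdot\frac{6d}\delta\le\frac{121d}\delta.$$
By (c), at most $484d/\delta^2<m/2$ coordinates are fractional. ∎

### 3.4 Removing Samples at High Accuracy

When $m$ is large compared with $d^3$, the directions of strong cancellation can be preserved exactly.

**Lemma 5.** *If $d\ge4$ and $m\ge32d^3$, some $x\in[-1,1]^m$ with at most $m/2$ fractional coordinates satisfies*
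$$\Big|\sum_jx_jw_jQ_j\Big|\le\frac{128d^2}m\,Q.$$

*Proof.* Work in $\mathcal K$ with the inner product $A$. Set $\beta=16d^3/m\le1/2$, and let $\Pi$ be the spectral projector of $\hat B$ for $[0,\beta]$. Lemma 2 gives $\dim\ker\Pi\le d/\beta=m/(16d^2)$. Let $\mathcal X$ consist of all $x$ with
$$\sum_jx_j\hat\rho_j=0,\qquad\Big(\sum_jx_j\hat B_j\Big)(I-\Pi)=0.$$
These are at most $d^2+2d^2\dim\ker\Pi\le m/4$ real equations.

On $\mathbb C\oplus\mathrm{ran}\,\Pi$, let $M_j=(\beta/m)\oplus\Pi\hat B_j\Pi$. The scalar block ensures $M_j\ne0$. The sum $M=\sum_jM_j$ satisfies $M\preceq\beta I$ and $\mathrm{Tr}\,M\le d+1/2$.

Apply Lemma 3 with $\delta=2/d$, $Z_0=\beta\delta I$, and $D=M+\eta I$, where $\eta>0$ is so small that $\mathrm{Tr}\,D\le2d$. Bounding the norms in (c) by traces and using (b), we obtain at most
$$\frac m4+\frac4\delta\cdot\frac{4d}{\beta\delta}=\frac m2$$
fractional coordinates.

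For $x\in\mathcal X$, we have $\sum_jx_jw_jA_j=0$. Self-adjointness gives $\sum_jx_j\hat B_j=\sum_jx_j\Pi\hat B_j\Pi$. Hence (a) implies
$$\Big|\sum_jx_jw_jQ_j(V)\Big|\le2\beta\delta\,A(\Pi V)\le4\beta\delta\,Q(\Pi V)\le4\beta\delta\,Q(V).$$
Finally, $4\beta\delta=128d^2/m$. ∎

### 3.5 Upper Bound for the Coreset Size

**Theorem 1.** *There is an absolute constant $C$ such that, for $d\ge4$ and $0<\varepsilon<1$, every set of pure training samples has an $\varepsilon$-coreset of size at most $C\,N(d,\varepsilon)$. The coreset satisfies (1).*

*Proof.* Start with $w_j=1/t$. Given $x$ from Lemma 4 or Lemma 5, negate it if necessary so that at least $m/4$ coordinates equal $-1$. The weights $(1+x_j)w_j$ are nonnegative, and at most $3m/4$ of them are nonzero. They change $Q$ by a factor within $1\pm e(m)$, where $e(m)$ is the error in the lemma used.

Use Lemma 4 throughout if $\varepsilon>1/d$, and Lemma 5 otherwise. Define $m_0$ by $e(m_0)=\varepsilon/16$. This gives $m_0=8704^2d/\varepsilon^2$ or $m_0=2048d^2/\varepsilon$, respectively. In each case, the lemma applies whenever $m>m_0$.

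Repeat the step until at most $m_0$ samples remain. The errors are dominated by a geometric series, and their sum is at most
$$\frac{e(m_0)}{1-\sqrt{3/4}}\le\frac\varepsilon2.$$
The accumulated factor thus lies between $1-\varepsilon/2$ and $\exp(\varepsilon/2)\le1+\varepsilon$.

Lastly, the forms on $\mathbb C^{d\times d}$ make up a real vector space of dimension $d^4$. By Carathéodory's theorem for cones, $\frac1t\sum_jQ_j$ is a nonnegative combination of at most $d^4$ of the $Q_j$. ∎

## 4 Effect of the Training Sample Structure on the Coreset Size

Section 4.1 completes the answer to RQ1. Sections 4.2 and 4.3 address RQ2.

### 4.1 Effect of Linearly Dependent Training Samples

The next construction shows that far more than $d$ samples can be indispensable, although such samples are necessarily dependent in $\mathcal H_X$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For $d\ge4$, $0<\varepsilon\le1/4$, and $1\le r\le d$, some realizable training set with pairwise non-orthogonal inputs of Schmidt rank $r$ has no $\varepsilon$-coreset of size below $c\,N(d,\varepsilon)$.*

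*Proof.* **Construction.** Let $n=\lfloor d/4\rfloor$. Label $4n$ computational basis states as $|g,k\rangle$ with $g\in\{1,2,3,4\}$ and $k\in\mathbb Z_n$. Fix integers $s_1,s_2,s_3\in[1,n]$. For $k\in\mathbb Z_n$ and $0\le a_i<s_i$, form
$$j=(k_1,k_2,k_3,k_4)=(k,\ k+a_1,\ k+a_2,\ k+a_2+a_3),\qquad|v_j\rangle=\frac12\sum_{g=1}^4|g,k_g\rangle.$$
This gives $t=ns_1s_2s_3$ distinct tuples. Each coordinate $k_g$ takes all values equally often.

Take $U=I$ and any inputs satisfying
$$\big\|\rho_j-|v_j\rangle\langle v_j|\big\|_1\le\eta:=\frac1{30t}.$$
For example, perturb $|v_j\rangle|0\rangle\in\mathbb C^d\otimes\mathbb C^r$ so that its amplitude matrix has positive entries and rank $r$. The resulting inputs have Schmidt rank $r$ and positive overlaps.

**Test hypotheses.** Let $w$ be an $\varepsilon$-coreset of size $m$, and put $\Delta_j=w_j-1/t$. For Hermitian $H$,
$$\ell_j(e^{i\theta H})=\theta^2Q_j(H)+O(\theta^3),\qquad Q_j(H)=\mathrm{Tr}[\rho_jH^2]-\mathrm{Tr}[\rho_jH]^2.$$
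Letting $\theta\to0$ in Definition 1 gives
$$\Big|\sum_j\Delta_jQ_j(H)\Big|\le\frac\varepsilon t\sum_jQ_j(H).\tag{4}$$

For real $n\times n$ matrices with $\|X\|_F=\|Y\|_F=1$, define
$$H_\pm=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}\oplus\begin{pmatrix}0&\pm Y\\\pm Y^T&0\end{pmatrix}$$
on the four groups, and extend it by zero. Then $\|H_\pm\|\le1$. Moreover, $H_+^2=H_-^2$ is block diagonal with respect to the groups and has trace $4$. Consequently,
$$\langle v_j|H_\pm|v_j\rangle=\frac{X_{k_1k_2}\pm Y_{k_3k_4}}2,\qquad\frac1t\sum_j\langle v_j|H_\pm^2|v_j\rangle=\frac1n.$$
Replacing $|v_j\rangle\langle v_j|$ by $\rho_j$ changes each $Q_j(H_\pm)$ by at most $3\eta$. Thus
$$\big|Q_j(H_-)-Q_j(H_+)-X_{k_1k_2}Y_{k_3k_4}\big|\le6\eta,\qquad\frac1t\sum_jQ_j(H_\pm)\le\frac1n+3\eta.\tag{5}$$

**Counting the omitted samples.** Arrange the $\Delta_j$ in a matrix $\Delta$ with rows $(k_1,k_2)$ and columns $(k_3,k_4)$, and fill the unused positions with zeros. Apply (4) to $H_+$ and $H_-$, use (5), and maximize over $X$ and $Y$. Since $|\Delta_j|\le\|\Delta\|$, this gives
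$$\|\Delta\|\le2\varepsilon\Big(\frac1n+3\eta\Big)+6\eta t\|\Delta\|\le\frac{2.2\,\varepsilon}n+0.2\,\|\Delta\|.$$
Therefore $\|\Delta\|^2\le8\varepsilon^2/n^2$.

The matrix $\Delta$ has at most $ns_1$ nonzero rows, and every omitted sample contributes an entry $-1/t$. Hence
$$\frac{t-m}{t^2}\le\|\Delta\|_F^2\le\frac{8\varepsilon^2s_1}n,\qquad\text{that is,}\qquad m\ge t\,(1-8\varepsilon^2s_1^2s_2s_3).$$

**Choice of parameters.** Let $u=1/(4\varepsilon)\ge1$. Whenever $s_1^2s_2s_3\le u^2$, we have $m\ge t/2$.

- If $u\le n$, take $s_1=1$ and $s_2=s_3=\lfloor u\rfloor$. Then $t\ge nu^2/4$.
- If $n<u\le n^2$, take $s_1=\lfloor u/n\rfloor$ and $s_2=s_3=n$. Then $t\ge n^2u/2$.
- If $u>n^2$, take $s_1=s_2=s_3=n$. Then $t=n^4$.

Since $n\ge d/7$, each case gives $m=\Omega(N(d,\varepsilon))$. ∎

### 4.2 Effect of the Degree of Entanglement

The inputs in Theorem 2 are close to product states, whatever their Schmidt rank. Strong entanglement can help, as measured by the quantity $\kappa$ of Section 3.1.

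**Theorem 3.** *For a set of pure training samples, let*
$$\bar\rho=\frac1t\sum_j\rho_j,\qquad\kappa=\frac1t\sum_j\big\|\bar\rho^{-1/2}\rho_j\bar\rho^{-1/2}\big\|,$$
*with the inverse taken on the range of $\bar\rho$. For $0<\varepsilon<1$, there is an $\varepsilon$-coreset of size at most $\lceil12\kappa\ln(4d^2)/\varepsilon^2\rceil$.*

*Proof.* Use Section 3.1 with $w_j=1/t$. Lemma 2 gives
$$\|\hat Q_j\|=\big\|\hat Q_j^{1/2}(P_E+P_F)\hat Q_j^{1/2}\big\|\le\mathrm{Tr}[P_E\hat Q_j]+2\tau_j.$$
The right-hand sides sum to $\dim E+2\kappa\le4\kappa$. Apply Lemma 1. ∎

Suppose that $\bar\rho=I/d$ and that input $j$ has $r_j$ equal Schmidt coefficients. Then $\kappa=\frac dt\sum_j1/r_j$, which is $d$ divided by the harmonic mean of the Schmidt ranks. For a common rank $r$, we recover the QNFL count $d/r$ up to a factor $O(\log(d)/\varepsilon^2)$. Appendix C shows that neither the condition on $\bar\rho$ nor the logarithm can be omitted.

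### 4.3 Effect of Mixed Training Samples

Noisy preparation or loss of the reference system produces mixed inputs. Let $\omega_1,\dots,\omega_t$ be density operators on $\mathcal H_X\otimes\mathcal H_R$, where $\mathcal H_R$ may be trivial. For unitaries $U$ and $V$, we use the squared Hilbert–Schmidt loss, as in [14]:
$$\ell_j(V)=\tfrac12\big\|(U\otimes I)\omega_j(U\otimes I)^\dagger-(V\otimes I)\omega_j(V\otimes I)^\dagger\big\|_F^2.\tag{6}$$
For pure inputs, this equals the fidelity loss. For mixed inputs, the rank-one structure behind Lemma 2 is lost. An entropy argument takes its place.

**Lemma 6.** *Let $H_1,\dots,H_p$ be Hermitian $d\times d$ matrices. Let $\lambda_a\ge0$ be the smallest number such that*
$$\|[H_a,W]\|_F^2\le\lambda_a\sum_b\|[H_b,W]\|_F^2\qquad\text{for all }W\in\mathbb C^{d\times d}.$$
*Then $\sum_a\lambda_a\le4d\ln d$. (See Appendix B for the proof.)*

**Theorem 4.** *Let $d\ge2$ and $0<\varepsilon<1$. Every set of mixed inputs has an $\varepsilon$-coreset for the loss (6) of size at most*
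$$\big\lceil12\,d\ln(d)\ln(4d^2)/\varepsilon^2\big\rceil.$$
*The same coreset works for every target unitary.*

*Proof.* Expand $\omega_j=\sqrt2\sum_aH_{j,a}\otimes\Gamma_a$ in a Hermitian orthonormal operator basis $\{\Gamma_a\}$ of the reference system. The $H_{j,a}$ are Hermitian. With $W=U^\dagger V$,
$$\ell_j(V)=\tfrac12\|[\omega_j,W\otimes I]\|_F^2=\sum_a\|[H_{j,a},W]\|_F^2.$$
The right-hand side is a nonnegative form in $W$ that does not depend on $U$. Apply Lemma 6 to the family of all $H_{j,a}$. Then apply Lemma 1 with $\lambda_j=\sum_a\lambda_{j,a}$. ∎

By Theorem 2, this bound is optimal up to a factor $O(\log^2d)$ for $1/d\le\varepsilon\le1/4$.

## 5 Related Work

Our setting is that of Sharma et al. [2] and Mandl et al. [1]. Li et al. [12] show that a spanning set of pure states with a connected overlap graph contains $d$ states that identify a unitary. Yu et al. [13] determine minimal sufficient datasets of pure and of mixed states. These results concern the hypotheses of zero loss, whereas a coreset controls the loss of all hypotheses.

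Mayer and Knill [15] bound process fidelity by state fidelities. Favre et al. [14] compare the losses of different input ensembles. Caro et al. [16] bound the additive generalization error in terms of the number of trainable gates, which is at least of order $d^2$ for a universal ansatz. Our guarantee is multiplicative and holds for arbitrary given training sets.

Our methods build on spectral sparsification. Batson, Spielman, and Srivastava [5] used resolvent potentials to obtain sparsifiers of linear size. De Carli Silva, Harvey, and Sato [4] extended this to summands of any rank. Cohen, Nelson, and Woodruff [8] used a weighted potential to replace the dimension by the stable rank. Sparsification by repeated partial coloring is due to Reis and Rothvoss [6], and Lau, Wang, and Zhou [7] gave a second-order potential argument that allows linear constraints.

Lemma 3 is a variant of these techniques. The saving of a factor $d$ comes from Lemmas 2 and 4. Sparsifying the $A_j$ and $B_j$ alone would not suffice, because their difference can be arbitrarily small relative to either. Basu et al. [11] bound sparsifier sizes by an instance-dependent redundancy parameter, up to logarithmic factors. Such a parameter still has to be estimated for each family of forms.

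The comparison between entropy production and the energy of a square root in Appendix B is standard in the theory of quantum logarithmic Sobolev inequalities [17]. We apply it to the Choi matrix of the semigroup to obtain Lemma 6.

## 6 Conclusion

Under perfect training, at most $d$ suitable samples determine a unitary. We showed that $O(d)$ reweighted samples also reproduce the whole fidelity loss of any set of pure samples to constant relative accuracy. As the accuracy increases, dependent samples become necessary. The worst-case size then passes through $d/\varepsilon^2$, $d^2/\varepsilon$, and $d^4$, and all three rates are tight up to absolute constants.

The bounds count distinct samples chosen from a given set, and do not count the measurement repetitions needed to estimate the loss. Theorem 1 is an existence result with large constants, while Theorems 3 and 4 come with explicit sampling procedures. Whether the logarithmic factors are necessary for mixed inputs remains open.

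## Appendix

### A Proof for Lemma 3

On the set of $x\in\mathcal X\cap[-1,1]^m$ with $Z_\pm(x)\succ0$, consider
$$\Phi(x)=\mathrm{Tr}[D(G_++G_-)].$$
Since $D\succ0$, the operators $G_\pm$ are uniformly bounded on $\{\Phi\le\Phi(0)\}$. This set is therefore compact, and $\Phi$ has a minimizer $x$. The minimizer satisfies (a) and (b).

Suppose that $x$ has $f$ fractional coordinates. Let $\mathcal Y$ be the space of vectors in $\mathcal X$ supported on these coordinates, so that $\dim\mathcal Y\ge f-c$. For $y\in\mathbb R^m$, differentiation along $x+sy$ at $s=0$ gives
$$Z_\pm'=\sum_j(2\delta x_j\pm1)y_jM_j,\qquad Z_\pm''=2\delta\sum_jy_j^2M_j,$$
$$G_\pm''=2G_\pm Z_\pm'G_\pm Z_\pm'G_\pm-G_\pm Z_\pm''G_\pm.$$

Put $D_\pm=G_\pm DG_\pm\succ0$ and $h_j=\sum_\pm\mathrm{Tr}[D_\pm M_j]>0$. For $y\in\mathcal Y$, both directions $\pm y$ are feasible, so $\Phi''\ge0$. This reads
$$q(y):=\sum_\pm\mathrm{Tr}[D_\pm Z_\pm'G_\pm Z_\pm']\ \ge\ \delta\sum_jh_jy_j^2\qquad(y\in\mathcal Y).\tag{7}$$

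The real quadratic form $q$ is nonnegative on all of $\mathbb R^m$. We have $|2\delta x_j\pm1|\le2$ and $M_jG_\pm M_j\preceq\|M_j^{1/2}G_\pm M_j^{1/2}\|\,M_j$. For the $j$-th unit vector $e_j$, it follows that
$$q(e_j)\le4h_j\sum_\pm\big\|M_j^{1/2}G_\pm M_j^{1/2}\big\|.$$

With respect to the inner product $\sum_jh_jy_jy_j'$, the trace of $q$ is $\sum_jq(e_j)/h_j$. By (7) and nonnegativity, this trace is at least $\delta\dim\mathcal Y\ge\delta(f-c)$. This proves (c). ∎

### B Proof for Lemma 6

The maps $\mathcal D_a=[H_a,\cdot\,]$ are self-adjoint for the Hilbert–Schmidt inner product. Norms of maps below refer to this inner product. Put $\mathcal L=\sum_a\mathcal D_a^2$ and $\mathcal T_s=e^{-s\mathcal L}$. The generator
$$-\mathcal L(W)=\sum_a\big(2H_aWH_a-H_a^2W-WH_a^2\big)$$
has Lindblad form and annihilates $I$. Hence $\mathcal T_s$ is a unital quantum channel for $s\ge0$ [18].

**Integral representation.** Every $\mathcal D_a$ vanishes on $\ker\mathcal L$. With the pseudoinverse $\mathcal L^+$, we therefore have
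$$\lambda_a=\|\mathcal D_a\mathcal L^+\mathcal D_a\|=\Big\|2\int_0^\infty\mathcal D_a\mathcal T_s^2\mathcal D_a\,ds\Big\|\le2\int_0^\infty\|\mathcal D_a\mathcal T_s\|^2\,ds.\tag{8}$$

**Passing to the Choi matrix.** Let $J_s=\sum_{k,l}\mathcal T_s(|k\rangle\langle l|)\otimes|k\rangle\langle l|$. It is positive semidefinite, and $\mathrm{Tr}_2J_s=I$. Fix $\eta>0$ and put
$$K_s=J_s+\eta I,\qquad\tilde H_a=H_a\otimes I,\qquad C_{a,s}=[\tilde H_a,K_s^{1/2}].$$
Take $W,Y$ with $\|W\|_F=\|Y\|_F=1$, and let $T=Y\otimes W^T$. Then
$$\mathrm{Tr}[Y\,\mathcal D_a\mathcal T_s(W)]=\mathrm{Tr}\big[T\,[\tilde H_a,K_s]\big]=\mathrm{Tr}[TC_{a,s}K_s^{1/2}]+\mathrm{Tr}[TK_s^{1/2}C_{a,s}].$$
Since $\|W\|\le1$,
$$\|TK_s^{1/2}\|_F^2\le\mathrm{Tr}[K_s(Y^\dagger Y\otimes I)]=1+\eta d.$$
The same bound holds for $\|K_s^{1/2}T\|_F^2$. The Cauchy–Schwarz inequality gives
$$\|\mathcal D_a\mathcal T_s\|^2\le4(1+\eta d)\,\|C_{a,s}\|_F^2.\tag{9}$$

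**Entropy production.** Let $g(K)=\mathrm{Tr}[K\ln K]$. We have $\dot K_s=-\sum_a[\tilde H_a,[\tilde H_a,K_s]]$. In an eigenbasis of $K_s$ with eigenvalues $\mu_k>0$, this yields
$$-\frac d{ds}g(K_s)=\sum_{a,k,l}|(\tilde H_a)_{kl}|^2(\mu_k-\mu_l)(\ln\mu_k-\ln\mu_l)\ge4\sum_a\|C_{a,s}\|_F^2.\tag{10}$$
Here we used $(u-v)(\ln u-\ln v)\ge4(\sqrt u-\sqrt v)^2$, which is the Cauchy–Schwarz inequality applied to $\int_v^uz^{-1/2}dz$.

The matrices $J_s$ converge to a limit $J_\infty$. Combining (8)–(10) and letting $\eta\to0$ gives
$$\sum_a\lambda_a\le2\big(g(J_0)-g(J_\infty)\big).$$
The only nonzero eigenvalue of $J_0$ is $d$, so $g(J_0)=d\ln d$. The matrix $J_\infty$ has $d^2$ nonnegative eigenvalues with sum $d$, so convexity gives $g(J_\infty)\ge-d\ln d$. Hence $\sum_a\lambda_a\le4d\ln d$. ∎

### C Examples of the Effect of Entanglement on the Coreset Size

In both examples, $U=I$ and each input is a purification of the given reduced state. Every input has $r\ge2$ equal Schmidt coefficients. The bounds hold for all $\varepsilon<1$.

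#### C.1 Inputs with a Common Subspace

Let $2\le r<d$, and let $P$ project onto the last $r-1$ basis states. For $1\le j\le d-r+1$, take
$$\rho_j=(P+|j\rangle\langle j|)/r.$$
The unitary $I-2|j\rangle\langle j|$ has loss $1-(1-2/r)^2>0$ on sample $j$ and zero loss on all other samples. Every coreset must therefore keep all $d-r+1$ samples. Thus, equal Schmidt coefficients alone do not give a reduction by the factor $r$.

#### C.2 Inputs with a Maximally Mixed Average

Let $r=2^{k-1}$ and $d=n(2r-1)$. Label the basis states as $|x,i\rangle$ with $x\in\mathbb F_2^k\setminus\{0\}$ and $1\le i\le n$. For every nonzero $a\in\mathbb F_2^k$ and every $i$, take
$$\rho_{a,i}=\frac1r\sum_{x:\,a\cdot x=1}|x,i\rangle\langle x,i|.$$
This is the standard integrality-gap instance for set cover. Each basis state occurs in exactly $r$ of these states, so $\bar\rho=I/d$ and $\kappa=d/r$.

Suppose that fewer than $k$ samples with index $i$ are kept. Then some $x\ne0$ satisfies $a\cdot x=0$ for all of them. The unitary $I-2|x,i\rangle\langle x,i|$ has zero loss on all kept samples and positive loss on the full set. Every coreset therefore has size at least
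$$nk\ge\frac d{2r}\log_2(2r).$$
For $r\ge\sqrt d$ and constant $\varepsilon$, this matches Theorem 3 up to a constant factor.
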